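# The Minimax Regret of Safe Decentralized Multi-Task Online Convex Optimization Under Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-task online convex optimization, the decisions of neighboring agents are coupled by pairwise constraints. Existing algorithms for lossy networks satisfy these constraints only on average over time. We determine the regret required to satisfy them in every slot, whichever packets are lost. For $n$ agents, horizon $T$, Slater margin $\sigma$, and failure probabilities at most $1-1/\tau$, the minimax regret per agent is
$$\min\Big\{T,\ \sqrt{\tau T/\sigma}\,\big(1+\sigma\min\{n,T/\tau\}\big)^{1/6}\Big\}$$
up to a factor $O(\log^2(nT))$. For fixed $\sigma$ and $\tau$, this is $n^{1/6}\sqrt T$ in small networks and $T^{2/3}$ in large ones. The upper bound is attained by a deterministic algorithm on every graph, with no dependence on diameter, degree, spectral gap, or dimension. In large networks, packets of the size of one decision suffice. The lower bound allows shared randomness and packets of unlimited size. We also extend the algorithm to two-point bandit feedback, keeping every query feasible.

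## I. Introduction

Many networked systems require neighboring agents to make different but compatible decisions. Two robots must remain within radio range, and two transmitters must respect a common power budget. Decentralized multi-task online convex optimization (OCO) models such systems by giving each agent its own decision and cost sequence, and placing a convex constraint on each edge [1]–[3].

Yan and Cao [1] studied this model when each direction of each link drops packets at random, without notice to the sender. They reported $O(\sqrt T)$ regret and $O(T^{3/4})$ accumulated violation, and concluded that link failures leave the order of performance unchanged. Accumulated violation remains the usual criterion in centralized and distributed constrained OCO [4]–[7]. However, even a constant bound on it permits a serious violation in a particular slot. When the constraints are physical limits, they should hold at all times, including during an outage.

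Feasibility in every slot has been obtained in other settings. Hutchinson and Alizadeh [8] achieve it with $O(\sqrt T)$ regret for a single learner who knows a strictly feasible point. Chang et al. [9] keep each agent inside an unknown polytope. Their constraints do not couple different agents, and their $T^{2/3}$ term comes from estimating the polytope. Violation-free methods for coupled constraints are available for static objectives [10], including sum-preserving allocation over lossy networks [11]. To our knowledge, the regret achievable under pairwise constraints that must always hold has not been determined, even with reliable links.

This paper determines it up to logarithmic factors. Two obstacles are involved. First, neighbors cannot agree with certainty to adopt a new pair of decisions, because the last packet of any exchange may be lost. Second, repairing one constraint may force distant agents to move. The table gives the resulting minimax regret per agent when $\sigma T\ge\tau$. For $\sigma T<\tau$, the regret is linear.

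| Network size | Minimax regret per agent |
|---|---|
| $n\le 1/\sigma$ | $\sqrt{\tau T/\sigma}$ |
| $1/\sigma\le n\le T/\tau$ | $n^{1/6}\sigma^{-1/3}\sqrt{\tau T}$ |
| $n\ge T/\tau$ | $(\tau/\sigma)^{1/3}T^{2/3}$ |

Thus every fixed network with a known strictly feasible point admits zero violation and $\widetilde O(\sqrt T)$ regret. Yet no algorithm achieves this rate per agent uniformly over networks, even for affine constraints with a constant margin.

Our algorithm combines blocked gradient descent [12] with projections that need not be feasible [13]. A handshake turns any proposal into a feasible decision by moving each agent toward a fallback point, by an amount exponential in a local counter. These counters, and the chain of runs in one of our lower bounds, adapt the analysis of coordinated attack by Varghese and Lynch [14].

We give two ways to compute proposals. The first is the alternating direction method of multipliers (ADMM), analyzed through its usual potential [15], with a restart rule that controls the violation on every edge. Violation-dependent weights also appear in [5], and area convexity [16] gives a comparable $\ell_\infty$ rate for linear systems. The second combines solutions on overlapping clusters, as in local algorithms for linear and convex programs [17]–[19]. Its new ingredient is to interpolate between cluster solutions only where they nearly agree, which produces the exponent $1/6$. The lower bounds use the block construction for delayed feedback [20], after showing that pairwise constraints can force a long delay despite their margin.

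*Notations:* We write $[n]=\{1,\dots,n\}$ and $[a]^+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, also for stacked vectors, and $\Pi_{\mathcal A}$ is the projection onto $\mathcal A$. Graph distance is $\operatorname{dist}$. The symbols $C$ and $c_0$ denote positive absolute constants.

## II. Full Information Scenario

### A. Problem Formulation

Consider an undirected graph with agents $[n]$, edges $\mathcal E$, and neighbor sets $\mathcal N_i$. Let $n,T\ge2$. Each edge carries a function $g_{ij}(x_i,x_j)=g_{ji}(x_j,x_i)$, and the feasible set is
$$\mathcal F=\{x\in\mathcal X^n: g_{ij}(x_i,x_j)\le0\ \ \forall (i,j)\in\mathcal E\},\qquad \mathcal X\subset\mathbb R^d .$$
As in [1], the constraints are fixed and known in advance. In slot $t$, agent $i$ chooses $x_i^{(t)}\in\mathcal X$, observes its cost function $f_i^{(t)}$, and sends one packet to each neighbor.

The packet from $j$ to $i$ is lost with probability $p_{ij}\le\bar p<1$, and the sender is not told. Put $\tau=1/(1-\bar p)$. Failures are exogenous and independent across slots, but may be dependent across links. Costs may be random and may depend on earlier failures, but not on the agents' random bits. Packet size is unrestricted unless stated otherwise. The regret is
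$$\mathrm{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^n f_i^{(t)}(x_i^{(t)})-\min_{u\in\mathcal F}\sum_{t=1}^T\sum_{i=1}^n f_i^{(t)}(u_i).$$

An algorithm is **safe** if, for every cost sequence and every failure pattern, almost surely $x^{(t)}\in\mathcal F$ for all $t$. When links fail independently with probabilities in $(0,1)$, every pattern has positive probability, so safety is the same as feasibility with probability one.

The agents know $n$, $T$, $\tau$, a radius $R$, Lipschitz constants $G,\widetilde G$, and a fallback point $z$ with margin $\sigma$. These are specified in Assumptions 1–3 below.

### B. Algorithm Development

For an integer $r\ge1$ chosen later, set
$$\chi=\lceil\log_2(nT)\rceil,\quad \theta=1-\frac\sigma8,\quad h=\Big\lceil\frac{8\ln T}{\sigma}\Big\rceil,\quad \Delta=\lceil2\tau\ln(nT)\rceil,\quad B=\Delta(16\chi r+h+1).$$
Note that $\theta^h\le1/T$. A *round* consists of $\Delta$ slots in which each agent repeats the same packets. It *succeeds* if every directed link delivers at least once. A *block* consists of $B$ slots.

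The agents maintain an iterate $y$ that need not be feasible. In the first $16\chi r$ rounds of a block, a *planner* maps $y$ to a corrected iterate $\hat y$ and a proposal $w$. In the remaining $h+1$ rounds, a *handshake* converts $w$ into the next decision.

> **Algorithm 1.** Set $x^1=y^1=z$. In block $k=1,\dots,K=\lceil T/B\rceil$, agent $i$ does the following.
>
> 1. Play $x_i^k$ in every slot. Let $s_i^k$ be the sum over the block of subgradients of $f_i^{(t)}$ at $x_i^k$.
> 2. Meanwhile, run the planner on $y^k$ to obtain $\hat y_i^k$ and $w_i^k$.
> 3. Run the handshake on $w^k$ to obtain $x_i^{k+1}$.
> 4. Set $y_i^{k+1}=\Pi_{\mathcal X}(\hat y_i^k-\eta s_i^k)$.

**Handshake.** Neighbors first exchange their proposals. Define
$$\gamma_i=\max_{j\in\mathcal N_i}[g_{ij}(w_i,w_j)]^+ .$$
Agent $i$ sets its cap $\bar L_i$ to the largest $L\in\{0,\dots,h\}$ with $\gamma_i\le\sigma\widetilde GR\,\theta^L/2$. If no such $L$ exists or a proposal is missing, it sets $\bar L_i=0$. Starting from $L_i=0$, in each of $h$ rounds it sends $L_i$ and then updates
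$$L_i\leftarrow\min\Big\{\bar L_i,\ 1+\min_{j\in\mathcal N_i}L_{j\to i}\Big\}.$$
Here $L_{j\to i}$ is the latest counter received from $j$ in this handshake, initially $0$. For an isolated agent, $\gamma_i=0$ and the inner minimum is infinite. The output is
$$x_i=\theta^{L_i}z_i+(1-\theta^{L_i})w_i. \tag{1}$$

**Edge planner.** For $e=(i,j)$, write $w_e=(w_i,w_j)$ and $\mathcal C_e=\{(x_i,x_j)\in\mathcal X^2:g_{ij}(x_i,x_j)\le0\}$. Both endpoints keep copies of $q_e,\mu_e\in\mathbb R^{2d}$ and a weight $\omega_e$, initialized to $z_e$, $0$, and $1/(nT)$. In each of $r$ rounds, agent $i$ computes and sends
$$w_i=\Pi_{\mathcal X}\left(\frac{y_i+\sum_{e\ni i}\omega_e(q_{e,i}-\mu_{e,i})}{1+\sum_{e\ni i}\omega_e}\right). \tag{2}$$
The endpoints of $e$ then replace $(q_e,\mu_e)$ by
$$q_e^+=\Pi_{\mathcal C_e}(w_e+\mu_e),\qquad \mu_e^+=\mu_e+w_e-q_e^+ . \tag{3}$$
If $\|\mu_e^+\|\ge3R$, they *restart* the edge by setting $\mu_e=0$ and doubling $\omega_e$. Both outputs, $\hat y$ and the proposal, equal the average of the $r$ iterates (2).

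**Cluster planner.** The agents are partitioned in advance into *cores*, each with a color in $[\chi]$. The *cluster* of a core consists of all agents within distance $2r$ of it. Appendix C constructs cores such that clusters of the same color are disjoint, and any two agents in one cluster are within distance $8\chi r$.

Let $\mathcal F_c\subset\mathcal X^n$ be defined by the constraints on edges lying inside a cluster of color $c$. After flooding $y$ for $8\chi r$ rounds, agent $i$ computes its components of
$$y^{[c]}=\Pi_{\mathcal F_c}(y),\qquad \hat y=\frac1\chi\sum_{c=1}^\chi y^{[c]},\qquad a_i=\max_{c,c'}\|y_i^{[c]}-y_i^{[c']}\|.$$
This is possible because the projection separates over clusters. The values $a_i$ are then flooded for another $8\chi r$ rounds.

In each cluster, *layer* $l$ consists of the agents at distance exactly $l$ from the core. Among layers $0,\dots,2r-1$, select the $r$ with the smallest values of $\max_i a_i$. An empty layer has value $0$, and ties are broken by index. For an agent in layer $l$ of a cluster of color $c$, put
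$$\phi_i^c=1-\frac1r\,\#\{\text{selected layers of index less than }l\}.$$
Outside these clusters put $\phi_i^c=0$. The proposal is
$$w_i=\sum_{c=1}^\chi\phi_i^c\prod_{c'<c}(1-\phi_i^{c'})\;y_i^{[c]}. \tag{4}$$
This is a convex combination, since $\phi_i^c=1$ for the color of the core containing $i$.

In either planner, a missing vector from agent $j$ is replaced by $z_j$, and a missing $a_j$ by $0$. The outputs therefore always lie in $\mathcal X^n$.

### C. Main Results

**Assumption 1.** The set $\mathcal X$ is closed and convex, and $\|x\|\le R$ on $\mathcal X$.

**Assumption 2.** Each $f_i^{(t)}$ is convex and $G$-Lipschitz. Each $g_{ij}$ is jointly convex and $\widetilde G$-Lipschitz in each argument.

**Assumption 3.** There is a known $z\in\mathcal X^n$ with $g_{ij}(z_i,z_j)\le-\sigma\widetilde GR$ on every edge, where $\sigma\in(0,1]$.

We extend each cost to $\mathbb R^d$ by $x\mapsto\min_{x'\in\mathcal X}\{f(x')+G\|x-x'\|\}$, so its subgradients have norm at most $G$. Define
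$$M=\min\{n,T/\tau\},\qquad \Psi=\min\Big\{T,\ \sqrt{\tau T/\sigma}\,(1+\sigma M)^{1/6}\Big\},$$
and let $V$ be the largest number of agents in a graph ball of radius $h$.

**Theorem 1.** *Let Assumptions 1–3 hold and set $\eta=R/(G\sqrt{\chi BT})$. Algorithm 1 is safe with either planner.*

1. *With the cluster planner and $r=\lceil\chi\min\{(M/\sigma^2)^{1/3},\sqrt V/\sigma\}\rceil$,*
$$\mathbb E\,\mathrm{Reg}(T)\le C\chi^2\,nGR\,\min\big\{\Psi,\ V^{1/4}\sqrt{\tau T/\sigma}\big\}.$$
2. *With the edge planner and $r=\lceil\chi(T/(\tau\sigma^2))^{1/3}\rceil$, each packet contains at most $d$ numbers, each agent uses only its incident constraints, and*
$$\mathbb E\,\mathrm{Reg}(T)\le C\chi^2\,nGR\,(\tau/\sigma)^{1/3}T^{2/3}.$$

**Theorem 2.** *Let $n,T\ge2$, $\sigma\in(0,1/8]$, and $\tau\ge1$. Let every link fail with probability $1-1/\tau$. Suppose that either*

*(a) $8\sigma\log_2n\le1$, with any dependence across links, including independence; or*

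*(b) all links fail in the same slots.*

*Then there is an instance satisfying Assumptions 1–3, with random linear costs, on which every safe algorithm has*
$$\mathbb E\,\mathrm{Reg}(T)\ge c_0\,nGR\,\Psi .$$
*Without (a) or (b), and under any failure law, the same conclusion holds with $\Psi$ evaluated at $\tau=1$ and costs independent of the failures. The constraints of the instance are affine whenever $\sigma M\ge17$.*

**Remark 1.** For $\sigma\le1/8$, the theorems determine the minimax regret over networks and failure laws within a factor $O(\chi^2)$. For independent links, they do so when $8\sigma\log_2 n\le1$, and also for every such $\sigma\le1/8$ when $\bar p$ is bounded away from one.

**Remark 2.** With guaranteed delivery, two agents can exchange subgradients and run projected gradient descent, obtaining $O(\sqrt T)$ regret for every $\sigma$. Theorem 2 shows that a safe algorithm incurs $\Omega(\min\{T,\sqrt{T/\sigma}\})$ even on runs in which no packet is lost. This cost is caused by the possibility of failure alone. The bound for $\sigma M\ge17$ uses feasibility only on the realized run, so it also applies to algorithms designed for reliable links.

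**Remark 3.** On graphs of polynomial growth, such as grids of fixed dimension, $V$ is polylogarithmic in $T$ for fixed $\sigma$. The regret per agent is then $\widetilde O(\sqrt{\tau T})$, with only logarithmic dependence on $n$.

### D. Performance Analysis

We first state the guarantees of the three subroutines. Their proofs are in Appendices A–C.

**Lemma 1.** *For every $w\in\mathcal X^n$ and every failure pattern, the handshake output satisfies $g_{ij}(x_i,x_j)\le-\sigma\widetilde GR\,\theta^h/4$ on all edges. If all its rounds succeed, then*
$$\|x_i-w_i\|\le\frac{2R}T+\frac6{\sigma\widetilde G}\max_{j:\operatorname{dist}(i,j)\le h}\gamma_j .$$

**Lemma 2.** *Suppose that $r\le T$ and all rounds of the edge planner succeed. Put $A=\|\hat y-y\|$. For all $u\in\mathcal F$ and $j\in[n]$,*
$$\|\hat y-u\|^2\le\|y-u\|^2-A^2+\frac{5nR^2}T,\qquad \gamma_j\le\frac{34\,\widetilde GR\chi}r .$$

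**Lemma 3.** *Suppose that all rounds of the cluster planner succeed. Put $A^2=\sum_c\|y^{[c]}-y\|^2$. Then $\|\hat y-y\|\le A$ and $\|w-\hat y\|\le\|a\|\le\sqrt2A$. For all $u\in\mathcal F$ and $j\in[n]$,*
$$\|\hat y-u\|^2\le\|y-u\|^2-\frac{A^2}\chi,\qquad \gamma_j\le\frac{\widetilde G\chi}r\min\Big\{a_j,\frac{\|a\|}{\sqrt r}\Big\}.$$

**Proof of Theorem 1.** Safety follows from Lemma 1 and $x^1=z$. We claim that
$$\mathbb E\,\mathrm{Reg}(T)\le C\,nGR\sqrt{\chi BT}. \tag{5}$$
The regret never exceeds $2nGRT$, so we may assume $B\le T$, and hence $r\le T$. A link fails throughout a given round with probability at most $e^{-\Delta/\tau}\le(nT)^{-2}$. All complete rounds therefore succeed with probability at least $1-1/T$. The complementary event contributes at most $2nGR$ to the expected regret.

Assume from now on that all complete rounds succeed. If the last block is incomplete, define its planner outputs, for the analysis, by a run without failures.

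*Step 1: distance between the decision and the corrected iterate.* We show that
$$\|x^{k+1}-\hat y^k\|\le10A_k+\varepsilon,\qquad \varepsilon:=206R\sqrt{nB/T}, \tag{6}$$
where $A_k$ is the value of $A$ in block $k$. Let $r_*=(T/(\tau\sigma^2))^{1/3}$. Since $B\ge\tau r$,
$$r\ge\chi r_*\quad\Longrightarrow\quad\frac\chi{\sigma r}\le\frac1{\sigma r_*}=\sqrt{\frac{\tau r_*}T}\le\sqrt{\frac BT}. \tag{7}$$
For the edge planner, (6) follows from Lemmas 1 and 2 and (7).

For the cluster planner, we have $a_j\le2R$ and $\sum_i\max_{j:\operatorname{dist}(i,j)\le h}a_j^2\le V\|a\|^2$. Lemmas 1 and 3 give
$$\|x^{k+1}-w^k\|\le\frac{2R\sqrt n}T+\frac{6\chi}{\sigma r}\min\Big\{\sqrt V\|a\|,\ \sqrt{n/r}\,\|a\|,\ 2R\sqrt n\Big\}.$$
If $r\ge\chi\sqrt V/\sigma$ or $r\ge\chi(n/\sigma^2)^{1/3}$, the last term is at most $6\|a\|$. Otherwise $r\ge\chi r_*$, and by (7) it is at most $12R\sqrt{nB/T}$. Adding $\|w^k-\hat y^k\|\le\|a\|$ and using $7\sqrt2\le10$ proves (6).

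*Step 2: regret.* Fix $u\in\mathcal F$ and put $S_k=\|s^k\|$. Nonexpansiveness of projection and Lemma 2 or 3 give
$$\|y^{k+1}-u\|^2\le\|y^k-u\|^2-\frac{A_k^2}\chi+\frac{5nR^2}T-2\eta\langle s^k,\hat y^k-u\rangle+\eta^2S_k^2 .$$
Summing, with $\|y^1-u\|^2\le4nR^2$ and $K\le T$, yields
$$\sum_k\langle s^k,\hat y^k-u\rangle\le\frac{5nR^2}\eta+\frac\eta2\sum_kS_k^2-\frac1{2\eta\chi}\sum_kA_k^2 . \tag{8}$$
Set $A_0=S_0=0$. The triangle inequality through $\hat y^{k-1}$ and $y^k$ gives
$$\|x^k-\hat y^k\|\le10A_{k-1}+\varepsilon+\eta S_{k-1}+A_k ,$$
which also holds for $k=1$ because $x^1=y^1$. Moreover,
$$S_k(10A_{k-1}+A_k)\le\frac{A_{k-1}^2+A_k^2}{4\eta\chi}+101\eta\chi S_k^2,\qquad \sum_kS_kS_{k-1}\le\sum_kS_k^2 .$$
The negative term in (8) absorbs all terms in $A_k^2$. Hence
$$\sum_k\langle s^k,x^k-u\rangle\le\frac{5nR^2}\eta+103\,\eta\chi\sum_kS_k^2+\varepsilon\sum_kS_k . \tag{9}$$
This derivation is valid for arbitrary vectors $s^k$. For subgradient sums, $\sum_kS_k^2\le nG^2BT$ and $\sum_kS_k\le\sqrt n\,GT$. Convexity and the choice of $\eta$ now give (5).

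*Step 3: block length.* Write $r=\lceil\chi\rho\rceil$, with $\rho$ as specified in the theorem. Then $B\le C\tau\chi^3(\rho+1/\sigma)$, so (5) is at most
$$C\chi^2nGR\sqrt{\tau T(\rho+1/\sigma)}.$$
Substituting $\rho$ and using the trivial bound $2nGRT$ proves part 1. For part 2, we have $1/\sigma\le r_*$ when $\sigma T\ge\tau$, and the trivial bound suffices otherwise. ∎

We turn to the lower bound. By rescaling, take $R=\widetilde G=2$ and $G=6$, and put $\kappa=4\sigma\le1/2$. Assumption 3 then reads $g_{ij}(z_i,z_j)\le-\kappa$.

A *gadget* is a network satisfying Assumptions 1–3, with $H$ designated *sources*, an integer *depth* $\ell$, and linear cost profiles indexed by a *mode* $k\in[N]$ and a sign $\xi\in\{\pm1\}$. Write $f^{k,\xi}$ for the sum of the agents' costs in a profile.

A *phase* is a window of $P\le\lceil\ell\tau/22\rceil$ slots with fixed $(k,\xi)$. Each gadget declares an initial segment of the phase *blind*. Whether a slot is blind depends only on the failures in earlier slots of the phase. The costs follow the profile $(k,\xi)$ in blind slots and are zero in the others. We need three properties.

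- **(G1)** For each $\beta\in\{\pm1\}^N$, some feasible point has $f^{k,\xi}=-H\xi\beta_k/\sqrt N$ for all $k,\xi$.
- **(G2)** In a blind slot, every safe algorithm almost surely has $f^{k,\xi}(x^{(t)})\ge-\xi Y_t$. Here $Y_t$ is bounded, and is unchanged when the sign of this phase is flipped with all other randomness fixed.
- **(G3)** If $P\le\ell$, all slots are blind. Under (a) or (b) of Theorem 2, all $P$ slots are blind with probability at least $1/2$.

**Lemma 4.** *There is a two-agent gadget satisfying (G1)–(G3), with $N=H=1$ and $\ell=\lfloor1/(2\kappa)\rfloor$.*

**Lemma 5.** *For every power of two $N$ with $2\le N\le n$, there is a gadget with affine constraints satisfying (G1)–(G3), with $\ell=\lceil\sqrt N/\kappa\rceil$, $H=N\ell$, and at most $11H$ agents.*

The proofs are in Appendices D and E.

**Proof of Theorem 2.** Consider one gadget with $NP\le T$. Run $Q=N\lfloor T/(NP)\rfloor\ge T/(2P)$ phases, cycling through the modes, with independent uniform signs $\xi_\nu$. Use zero costs afterward. By (G2), the expected total cost of a safe algorithm is nonnegative.

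Let $\Lambda_\nu$ be the number of blind slots in phase $\nu$. These numbers are independent of the signs, and $\mathbb E\Lambda_\nu\ge P/2$. We apply (G1), then Jensen's inequality conditionally on the signs, and then Khintchine's inequality $\mathbb E|\sum_\nu\xi_\nu m_\nu|\ge(\sum_\nu m_\nu^2/3)^{1/2}$. The expected regret on the gadget is at least
$$\frac H{\sqrt N}\sum_{k=1}^N\mathbb E\Big|\sum_{\nu\text{ of mode }k}\xi_\nu\Lambda_\nu\Big|\ \ge\ H\sqrt N\cdot\frac P2\sqrt{\frac Q{3N}}\ \ge\ \frac H5\sqrt{PT}.$$
If the gadget has at most $n$ agents, take as many disjoint copies as fit, and give the remaining agents zero costs. There are at least $n/22$ sources in total, so
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac n{110}\sqrt{PT}. \tag{10}$$
The graph can be made connected by edges with constant constraint function $-\kappa$ that meet the gadgets only at sources. Such edges do not affect the proofs of Lemmas 4 and 5.

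If $\sigma M<17$, use Lemma 4 with $P=\min\{T,\lceil\ell\tau/22\rceil\}$. Since $\ell\ge1/(16\sigma)$, (10) gives the claim.

If $\sigma M\ge17$, let $N\ge2$ be the largest power of two with $6N^{3/2}\le\sigma M$. Use Lemma 5 with $P=\lceil\ell\tau/22\rceil\le\ell\tau$. Since $\ell\le\sqrt N/(2\sigma)$, we have $11N\ell\le M$. Thus the gadget fits and $NP\le T$. Finally,
$$P\ge\frac{\tau\sqrt N}{88\sigma},\qquad N\ge\frac12\Big(\frac{\sigma M}6\Big)^{2/3},$$
and (10) again gives the claim.

For the assertion about arbitrary failure laws, make these choices with $\tau=1$. Then $P\le\ell$, so every slot of every phase is blind regardless of the failures. ∎

## III. Bandit Feedback Scenario

### A. Problem Formulation and Preliminaries

Agent $i$ now observes only the two values $f_i^{(t)}(x_i^{(t)}\pm\zeta v_i^{(t)})$, where the $v_i^{(t)}$ are independent and uniform on the unit sphere. We require every combination of the agents' query points to be feasible.

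**Assumption 4.** For every $i$, the ball of radius $\sigma R$ centered at $z_i$ lies in $\mathcal X$.

**Fact 1** ([21], [22]). *Let $f$ be convex and $G$-Lipschitz on $\mathbb R^d$, and let $\tilde f(x)$ be its average over the ball of radius $\zeta$ about $x$. Then $\tilde f$ is convex and $G$-Lipschitz, and $|\tilde f-f|\le G\zeta$. For $v$ uniform on the unit sphere, the vector*
$$\frac d{2\zeta}\big[f(x+\zeta v)-f(x-\zeta v)\big]v \tag{11}$$
*has mean $\nabla\tilde f(x)$ and norm at most $dG$.*

### B. Algorithm Development

Run Algorithm 1 with either planner and the corresponding $r$ from Theorem 1. Replace each subgradient by (11), and set
$$\zeta=\frac{\sigma R\theta^h}8,\qquad \eta=\frac R{G\sqrt{\chi(B+d^2)T}} .$$

### C. Main Results

**Theorem 3.** *Under Assumptions 1–4, all decisions and all combinations of query points are feasible under every failure pattern. The regret bounds of Theorem 1 hold with the additional term $C\,nGR\,d\sqrt{\chi T}$.*

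### D. Performance Analysis

**Proof of Theorem 3.** By (1), each decision gives weight at least $\theta^h$ to $z_i$. Assumption 4 therefore places the query points in $\mathcal X$. Perturbing both endpoints of an edge raises $g_{ij}$ by at most $2\widetilde G\zeta$, which is the slack guaranteed by Lemma 1. The initial decision $z$ has at least this slack.

For the regret, assume $B\le T$ as before. Condition on the costs and on a failure pattern in which all complete rounds succeed. The best comparator $u$ is then fixed, and $x^k$ is independent of the directions drawn in block $k$. Fact 1 gives
$$\mathbb E\,\mathrm{Reg}(T)\le\mathbb E\sum_k\langle s^k,x^k-u\rangle+2nG\zeta T,\qquad \zeta T\le R .$$
Within a block of length $B_k$, the estimates are conditionally independent, so $\mathbb ES_k^2\le nG^2(B_k^2+d^2B_k)$. Since $K\le2T/B$,
$$\sum_k\mathbb ES_k^2\le nG^2(B+d^2)T,\qquad \sum_k\mathbb ES_k\le GT\sqrt{2n(B+d^2)/B}.$$
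Substitution into (9) gives the bound $C\,nGR\sqrt{\chi(B+d^2)T}$. The remaining failure patterns contribute at most $2nGR$. Step 3 of the proof of Theorem 1 completes the argument. ∎

## IV. Conclusions

We have determined, up to a factor $O(\log^2(nT))$, the minimax regret of decentralized multi-task OCO when pairwise constraints must hold under every failure pattern. Zero violation is compatible with $\widetilde O(\sqrt T)$ regret on each fixed network, while the best rate per agent that holds across network sizes is $T^{2/3}$ up to logarithms.

Three refinements remain open. For $n\ll T/\tau$, our optimal algorithm uses long packets. The lower bound uses a dimension of order $1+(\sigma M)^{2/3}$, so better rates in fixed dimension are not excluded. For independent links with $8\sigma\log_2n>1$, our bounds leave an additional gap of at most $\sqrt\tau$.

## Appendix

### A. Proof of Lemma 1

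By induction, every counter is nondecreasing and $L_{j\to i}\le L_j$. Hence $|L_i-L_j|\le1$ on every edge, under any failure pattern.

Consider an edge with $L_i\le L_j$. Put $\alpha=\theta^{L_i}$ and $x_j'=\alpha z_j+(1-\alpha)w_j$. Then $\|x_j-x_j'\|\le2R(1-\theta)\alpha=\sigma R\alpha/4$. Convexity and Lipschitz continuity give
$$g_{ij}(x_i,x_j)\le-\sigma\widetilde GR\alpha+(1-\alpha)g_{ij}(w_i,w_j)+\sigma\widetilde GR\alpha/4 .$$
If $L_i=0$, the middle term vanishes. Otherwise $\bar L_i\ge L_i\ge1$, so agent $i$ has verified that $\gamma_i\le\sigma\widetilde GR\alpha/2$. In both cases $g_{ij}(x_i,x_j)\le-\sigma\widetilde GR\alpha/4$, and $\alpha\ge\theta^h$.

Now suppose that all rounds succeed. By induction, after $m$ counter updates,
$$L_i\ge\min\Big\{m,\min_{j:\operatorname{dist}(i,j)\le m}\bar L_j\Big\}.$$
If $\bar L_j=h$, then $\theta^{\bar L_j}\le1/T$. If $\bar L_j<h$, then $\gamma_j>\sigma\widetilde GR\,\theta^{\bar L_j+1}/2$, and $\theta\ge7/8$ gives $\theta^{\bar L_j}\le3\gamma_j/(\sigma\widetilde GR)$. The second claim follows from $\|x_i-w_i\|\le2R\theta^{L_i}$. ∎

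### B. Proof of Lemma 2

Fix $u\in\mathcal F$ and define
$$\Phi=\sum_e\omega_e\big(\|\mu_e\|^2+\|q_e-u_e\|^2+R^2\big).$$
We always have $\|q_e-u_e\|^2\le8R^2$. Thus initially $\Phi\le9R^2|\mathcal E|/(nT)\le5nR^2/T$.

Consider one iteration. Summing the optimality conditions for (2) gives
$$\langle w-y,w-u\rangle+\sum_e\omega_e\langle w_e-q_e+\mu_e,\,w_e-u_e\rangle\le0 . \tag{12}$$
Drop the index $e$, and write $\delta q=q^+-q$ and $\delta\mu=\mu^+-\mu$. The projection in (3) gives $\langle\mu^+,q^+-u\rangle\ge0$. Therefore
$$\begin{aligned}2\langle w-q+\mu,w-u\rangle&=2\langle\mu^++\delta q,\ \delta\mu+q^+-u\rangle\\&\ge\|\mu^+\|^2-\|\mu\|^2+\|q^+-u\|^2-\|q-u\|^2+\|\delta\mu+\delta q\|^2 .\end{aligned}$$
By (12), the update (3) increases $\Phi$ by at most $-2\langle w-y,w-u\rangle$. A restart of edge $e$ changes $\Phi$ by
$$\omega_e\big(\|q_e^+-u_e\|^2+R^2-\|\mu_e^+\|^2\big)\le0,$$
where $\omega_e$ is the weight before doubling. Writing $w^1,\dots,w^r$ for the iterates (2), we obtain
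$$\sum_{m=1}^r\big(\|w^m-y\|^2+\|w^m-u\|^2-\|y-u\|^2\big)+\Phi_{\rm final}\le\frac{5nR^2}T . \tag{13}$$
Dividing by $r$ and using convexity proves the first claim.

Since $\|y-u\|^2\le4nR^2$, (13) also shows that every final weight is at most $4nr+5n/T\le7nT$. Each edge is therefore restarted at most $\log_2(7n^2T^2)$ times. Its iterations split into at most $2\chi+3\le4\chi$ segments, each beginning with $\mu_e=0$.

By (3), the sum of $w_e-q_e^+$ over a segment equals its last $\mu_e^+$. This vector has norm at most $3R+2\sqrt2R\le6R$. Hence $\hat y_e$ is within $24R\chi/r$ of the average of the points $q_e^+$, which belongs to $\mathcal C_e$. It follows that $g_{ij}(\hat y_i,\hat y_j)\le24\sqrt2\,\widetilde GR\chi/r\le34\widetilde GR\chi/r$. ∎

### C. Construction of the Cores and Proof of Lemma 3

We use ball growing [17]. For each color, let $U$ initially contain all agents not yet in a core. While $U$ is nonempty, pick an agent in $U$, and let $U_m$ be the members of $U$ within distance $4rm$ of it. Take the least $m\ge0$ with $|U_{m+1}|\le2|U_m|$. Necessarily $m\le\log_2n\le\chi-1$. Declare $U_m$ a core and delete $U_{m+1}$ from $U$.

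Each color covers at least half of the remaining agents, so $\chi$ colors suffice. Cores of one color are more than $4r$ apart, so their clusters are disjoint. Each cluster lies in a ball of radius $4r(\chi-1)+2r\le4\chi r$, as required.

Since $\mathcal F\subset\mathcal F_c$, we have
$$\|y^{[c]}-u\|^2\le\|y-u\|^2-\|y^{[c]}-y\|^2 .$$
Averaging over $c$ gives the stated bound on $\|\hat y-u\|^2$. The bound $\|\hat y-y\|\le A$ is immediate. Both $w_i$ and $\hat y_i$ are convex combinations of the points $y_i^{[c]}$, so $\|w_i-\hat y_i\|\le a_i$. Also $a_i^2\le2\sum_c\|y_i^{[c]}-y_i\|^2$, which gives $\|a\|\le\sqrt2A$.

It remains to bound the violation on an edge $(i,j)$. We use two properties of the weights.

1. If $\phi_i^c>0$, then $i$ lies in a layer of index less than $2r$. Thus the edge lies inside that cluster, and $g_{ij}(y_i^{[c]},y_j^{[c]})\le0$. The same holds if $\phi_j^c>0$.
2. If $\phi_i^c\ne\phi_j^c$, then the two weights differ by $1/r$, and one endpoint lies in a selected layer. The $r$ unselected layers have values at least as large as that layer. Hence $\min\{a_i,a_j\}\le\|a\|/\sqrt r$.

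For the analysis, draw independent $Z_1,\dots,Z_\chi$ uniformly from $(0,1]$. Let $c(i)$ be the first color $c$ with $Z_c\le\phi_i^c$. By (4), $w_i=\mathbb E\,y_i^{[c(i)]}$. By property 1, the quantity $g_{ij}(y_i^{[c(i)]},y_j^{[c(j)]})$ is nonpositive when $c(i)=c(j)$. Otherwise it is at most $\widetilde G\min\{a_i,a_j\}$, because changing either color to the other makes the pair feasible. Jensen's inequality gives
$$g_{ij}(w_i,w_j)\le\widetilde G\min\{a_i,a_j\}\Pr\big(c(i)\ne c(j)\big)\le\widetilde G\min\{a_i,a_j\}\sum_c|\phi_i^c-\phi_j^c| .$$
If the sum is zero, the edge is satisfied. Otherwise property 2 bounds the sum by $\chi/r$ and the minimum by $\|a\|/\sqrt r$. This proves the bound on $\gamma_j$. ∎

### D. Proof of Lemma 4

Let $\mathcal X=[-1,1]\times[0,1]$, write $x_i=(b_i,\lambda_i)$, and take $z_i=(0,1)$. The constraint function is
$$g_{12}=|b_1-b_2|+|\lambda_1-\lambda_2|-\kappa\min\{\lambda_1,\lambda_2\}.$$
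It is convex, $2$-Lipschitz in each argument, and equal to $-\kappa$ at $z$. Agent 1 is the source and has cost $-\xi b_1+2\lambda_1$. Agent 2 has zero cost. The point $x_1=x_2=(\beta,0)$ proves (G1).

Call a slot blind if a packet between the two agents was delivered in fewer than $\ell$ earlier slots of the phase. All slots are blind if $P\le\ell$. In general, since $P-1\le\ell\tau/22$, some slot fails to be blind with probability at most
$$\binom{P-1}\ell\Big(\frac2\tau\Big)^\ell\le\Big(\frac{2e}{22}\Big)^\ell\le\frac12 .$$
This proves (G3).

Fix a blind slot $t$, the realized costs, and the algorithm's random bits. Let $t_1<\dots<t_J$, with $J<\ell$, be the earlier slots of the phase containing such a delivery. For $0\le m\le J$, let $x^{\langle m\rangle}$ be the decisions in slot $t$ when the deliveries between the two agents in $t_{m+1},\dots,t_J$ are erased. Thus $x^{\langle J\rangle}$ is the actual decision. There are finitely many patterns and cost sequences in the construction, so safety holds almost surely for all of them at once.

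The pair $(x_1^{\langle m\rangle},x_2^{\langle m+1\rangle})$ is also feasible. Indeed, start from run $m+1$ and erase the packet from agent 2 to agent 1 in slot $t_{m+1}$. Agent 1 then sees exactly what it sees in run $m$, while the view of agent 2 is unchanged. Consequently, consecutive terms of
$$x_1^{\langle J\rangle},\ x_2^{\langle J\rangle},\ x_1^{\langle J-1\rangle},\ x_2^{\langle J-1\rangle},\ \dots,\ x_1^{\langle0\rangle},\ x_2^{\langle0\rangle}$$
satisfy the constraint. At each of the at most $2\ell$ steps, $b$ changes by at most $\kappa\lambda$, and $\lambda$ grows by a factor of at most $1+\kappa$. The actual decision $(b_1,\lambda_1)$ therefore obeys
$$|b_1-b_2^{\langle0\rangle}|\le\big((1+\kappa)^{2\ell}-1\big)\lambda_1\le(e-1)\lambda_1 .$$
Its cost is thus at least $-\xi b_2^{\langle0\rangle}$. In run $0$, agent 2 receives nothing in this phase before slot $t$, so $b_2^{\langle0\rangle}$ does not depend on $\xi$. This proves (G2). ∎

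### E. Proof of Lemma 5

The gadget ties each coordinate of the sources to a distant agent through a cycle of inequalities. The inequalities can be relaxed, as Assumption 3 requires, but relaxing them costs at least as much as it gains.

*Construction.* Let $\mathcal X=\{(\psi,\lambda)\in\mathbb R^N\times[0,1]:\|\psi\|\le1\}$ and $z_i=(0,1)$. There are $H=N\ell$ sources. For each $k\in[N]$, there is a path of *relays* $(k,l)$, with *positions* $l=0,\dots,2\ell$. Write $b_{k,l}$ for the first coordinate of the vector $\psi$ of relay $(k,l)$. Every source $i$ is adjacent to both ends of every path. The constraints on these edges and on the path edges are
$$\psi_{i,k}-\frac{b_{k,0}}{\sqrt N}\le\kappa\lambda_i,\qquad b_{k,l}-b_{k,l+1}\le\kappa\lambda_{k,l},\qquad \frac{b_{k,2\ell}}{\sqrt N}-\psi_{i,k}\le\kappa\lambda_i . \tag{14}$$

At each position, add two trees with a common root and $N$ leaves each. The leaves of the first are the $N$ relays at that position. The leaves of the second are new agents, called *payers*. Use complete binary trees if $8\sigma\log_2n\le1$, and stars otherwise. Orient the tree edges from the relays through the root to the payers. On an edge oriented from $j$ to $j'$, impose
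$$\lambda_j\le(1+\kappa)\lambda_{j'} . \tag{15}$$
Communication remains possible in both directions.

All constraint functions are affine, $2$-Lipschitz in each argument, and equal to $-\kappa$ at $z$. Since $\ell\ge2$, there are at most $N\ell+4N(2\ell+1)\le11H$ agents.

In the profile $(k,\xi)$, source $i$ has cost $-\xi\psi_{i,k}+\lambda_i$, each payer has cost $6\lambda$, and all other costs are zero.

*Property (G1).* Set every $\lambda$ to zero. Give each source the vector $\beta/\sqrt N$, set $b_{k,l}=\beta_k$, and set all remaining coordinates to zero. This point is feasible and has the required cost.

*Property (G2).* Let $x$ be feasible. Summing (14) along the first half of path $k$ when $\xi=1$, and along the second half when $\xi=-1$, gives
$$\xi\psi_{i,k}\le\frac{\xi b_{k,\ell}}{\sqrt N}+\frac\kappa{\sqrt N}\sum_l\lambda_{k,l}+\kappa\lambda_i .$$
The product of the factors in (15) from a relay to a payer is at most $3$. For stars it is $(1+\kappa)^2\le9/4$, and for binary trees it is at most $e^{8\sigma\log_2N}\le e$. The $N$ payers at position $l$ therefore incur total cost at least $2N\lambda_{k,l}$. Since $H\kappa/\sqrt N=\sqrt N\ell\kappa\le2N$, we obtain
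$$f^{k,\xi}(x)\ge-\frac H{\sqrt N}\xi b_{k,\ell}+\Big(2N-\frac{H\kappa}{\sqrt N}\Big)\sum_l\lambda_{k,l}\ge-\frac H{\sqrt N}\xi b_{k,\ell}.$$

Call a slot blind if no walk from a source to relay $(k,\ell)$ has been traversed by delivered packets in strictly increasing earlier slots of the phase. Only the sources' costs depend on $\xi$. In a blind slot, the decision of relay $(k,\ell)$ is therefore unchanged when $\xi$ is flipped. This proves (G2), with $Y_t=Hb_{k,\ell}^{(t)}/\sqrt N$.

*Property (G3).* An edge changes the position by at most one, and sources are adjacent only to positions $0$ and $2\ell$. Every such walk therefore has more than $\ell$ edges, so all slots are blind if $P\le\ell$.

Under (a), all agents at positions $1,\dots,2\ell-1$ have degree at most four. There are thus at most $4^\ell$ choices for the last $\ell$ edges of the walk. By independence across slots, some slot fails to be blind with probability at most
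$$4^\ell\binom{P-1}\ell\tau^{-\ell}\le\Big(\frac{4e}{22}\Big)^\ell\le\frac12 .$$
Under (b), a walk requires at least $\ell$ slots without failure, so the same bound holds without the factor $4^\ell$. ∎
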